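# Dimension-Free Regression Depth for Elliptical Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubert and Rousseeuw (1998) showed that every bivariate distribution admits a line of regression depth at least $1/3$. With $p$ parameters the guarantee drops to $1/(p+1)$, which cannot be improved for arbitrary designs. We show that for elliptical designs the guarantee does not tend to zero with the dimension. Suppose that the regressors have an elliptical distribution which puts no mass on hyperplanes, and let the response be completely arbitrary. Then in every dimension some hyperplane has depth at least $1/4$. For regression through the origin with a centered design, some hyperplane has depth at least $1/3$. Both constants are attained with two regressors, so they are the best constants valid in all dimensions. For no elliptical design with two or more regressors can the guarantee exceed $3/8$. For $n$ design points sampled from such a distribution, with high probability the bounds $n/4$ and $n/3$ hold up to $O(\sqrt{np})$, simultaneously for all response vectors. The bound $1/3$ rests on a sharp inequality: two independent copies of a random unit vector with mean zero make an average angle of at least $80$ degrees.

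*Keywords and phrases:* Breakdown value; Deepest fit; Elliptical distribution; Regression depth; Robust regression.

*AMS classification numbers:* 62F35, 62J05, 52A35

## 1 Introduction

The regression depth of a fit (Rousseeuw and Hubert 1999) is the amount of data that must be discarded before the fit can be tilted to a vertical position without meeting an observation. In simple regression a deep fit always exists. The catline of Hubert and Rousseeuw (1998, Theorem 2) has depth at least $\lceil n/3\rceil$ at any data set and at least $1/3$ at any distribution, whether or not a linear model holds.

For fits with $p$ parameters, Amenta, Bern, Eppstein and Teng (2000) and Mizera (2002) proved the bound $1/(p+1)$. This has since been extended to several responses (Bern and Eppstein 2002, Mizera 2002, Karasev and Matschke 2012) and to partitions of the data (Karasev 2008, Schnider and Soberón 2023, Lopez and Soberón 2026). The constant $1/(p+1)$ is optimal, as data on the moment curve show, so a better bound requires an assumption. The usual assumption concerns the response. If its conditional median is linear then depth $1/2$ is attained, and the deepest fit is well understood at and near such models (Van Aelst and Rousseeuw 2000, Gao 2020).

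In this paper we restrict only the design. For elliptical designs without mass on hyperplanes, we prove that in every dimension and for every response there is a fit of depth at least $1/4$. If the design is centered and the model has no intercept, there is a fit of depth at least $1/3$, the constant of the catline. Both bounds improve on $1/(p+1)$ as soon as there are three regressors. They play a role similar to that of Grünbaum's (1960) inequality for the location depth of convex bodies.

The closest earlier results that we know concern $L^1$ regression. Its resistance to vertical outliers is governed by the design (He, Jurečková, Koenker and Portnoy 1990), and for centered gaussian designs without intercept it tolerates a fraction $0.239$ of them (Dwork, McSherry and Talwar 2007). The same computation bounds the depth from below by $0.239$, as we explain in Section 3. In that setting our bound is $1/3$, and no bound above $3/8$ is possible. Our proofs establish existence only. Unlike the catline, they do not come with a fast algorithm.

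Section 2 bounds the maximal depth by an index of the design. Section 3 gives the results for elliptical designs and examines their sharpness. Section 4 treats finite samples and approximately elliptical designs, and Section 5 draws a consequence for the breakdown value. The proofs are collected in the Appendix.

## 2 Regression depth and the design

Let $X\in\mathbb R^k$ be the vector of regressors and $Y\in\mathbb R$ the response. The *carrier* $W\in\mathbb R^p$ is $W=(X,1)$ in the model with intercept, and $W=X$ for regression through the origin. We write $H$ for the distribution of $(W,Y)$ and $G$ for that of $W$. For a fit $\theta\in\mathbb R^p$ and a nonzero vector $u\in\mathbb R^p$, put

$$e(\theta,u)=P\big((Y-\theta\cdot W)(u\cdot W)\le 0\big).$$

This is the mass that is met when $\theta$ moves to infinity in the direction $-u$, counting the points with $u\cdot W=0$ as met.

**Definition 1.** The **regression depth** of $\theta$ is $rdepth(\theta,H)=\inf_{u\ne0}e(\theta,u)$. For a data set $Z_n$ with empirical distribution $H_n$ we put $rdepth(\theta,Z_n)=n\cdot rdepth(\theta,H_n)$.

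Thus $\theta$ is shallow when the signs of its residuals are close to the signs of a linear function of $W$. The next notion measures how close a single pattern of signs can be to several linear functions that point in conflicting directions.

**Definition 2.** Nonzero vectors $u_1,\dots,u_m\in\mathbb R^p$ are **balanced** if $\sum_j\mu_ju_j=0$ for some $\mu_j>0$. The **balance index** of $G$ is

$$\beta(G)=\inf\ \max_{1\le j\le m}P\big(S\,(u_j\cdot W)\le0\big).$$

The infimum is over all balanced families, and over all random variables $S\in\{-1,1\}$ defined jointly with $W\sim G$.

We also need the largest mass on a hyperplane, $a(G)=\sup_{u\ne0}P(u\cdot W=0)$.

**Theorem 1.** *(a) For every $G$ we have $\beta(G)\ge1/(p+1)$.*

*(b) If $a(G)<\beta(G)$, then for every $H$ with carrier distribution $G$ there is a fit $\theta$ with $rdepth(\theta,H)\ge\beta(G)$.*

When $a(G)<1/(p+1)$ the two parts together recover the bound $1/(p+1)$, and in particular the bound $1/3$ for simple regression. Part (b) is proved by a fixed point argument, in the spirit of Amenta et al. (2000) and Mizera (2002). It is useful because $\beta(G)$ can be much larger than $1/(p+1)$.

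## 3 Elliptical designs

**Definition 3.** The design is **elliptical** if $X=x_0+AX_0$, where $A$ is an invertible matrix, the distribution of $X_0$ is invariant under orthogonal transformations, and every affine hyperplane has probability zero. It is **centered** if $x_0=0$.

For $k\ge2$ the condition on hyperplanes just says that $P(X=x_0)=0$. No moments are required. Nonsingular gaussian and Student distributions are examples, as is the uniform distribution on an ellipsoid. Our main result is the following.

**Theorem 2.** *Let $k\ge1$, let the design be elliptical, and let the conditional distribution of $Y$ given $X$ be arbitrary.*

*(a) In the model with intercept there is a fit $\theta$ with*
$$rdepth(\theta,H)\ge\tfrac14 .$$

*(b) For regression through the origin with a centered design, there is a fit $\theta$ with*
$$rdepth(\theta,H)\ge\tfrac13 .$$

The next theorem shows that neither constant can be raised, and that there is limited room for improvement in any particular dimension.

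**Theorem 3.** *(a) Let $X=(\cos\varphi,\sin\varphi)$ be uniform on the unit circle and let $Y=\cos2\varphi$. In the model with intercept, $\max_\theta rdepth(\theta,H)=1/4$.*

*(b) Let $X=\rho(\cos\varphi,\sin\varphi)$ be orthogonally invariant with $\rho>0$, and let $Y=\rho\cos3\varphi$. For regression through the origin, $\max_\theta rdepth(\theta,H)=1/3$.*

*(c) Take any $k\ge2$, any design and model as in Theorem 2, and any $\varepsilon>0$. Then there is a response for which every fit has depth at most $3/8+\varepsilon$.*

For a given design with $k\ge3$, the worst-case maximal depth therefore lies in $[1/4,3/8]$ with intercept and in $[1/3,3/8]$ through the origin. We do not determine its exact value. In particular, we do not know whether a gaussian design with intercept always admits depth $1/3$.

Theorem 2(a) is proved by comparing two members of a balanced family. For Theorem 2(b) all members must be used together, through the following inequality.

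**Theorem 4.** *Let $U$ and $U'$ be independent, identically distributed unit vectors in $\mathbb R^p$ with $E[U]=0$. Then*

$$E\Big[\frac2\pi\arcsin(U\cdot U')\Big]\le\frac19. \tag{3.1}$$

*Equivalently, the expected angle between $U$ and $U'$ is at least $4\pi/9$. Equality holds for the uniform distribution on the vertices of an equilateral triangle.*

The linear estimate of the arcsine due to Goemans and Williamson (1995) gives (3.1) with $0.1214\ldots$ in place of $1/9$. To reach the sharp constant we bound the arcsine by a cubic polynomial, as is customary for energy problems on spheres (Yudin 1993). We then control the cubic by a variant of Pearson's inequality between skewness and kurtosis (see Móri, Rohatgi and Székely 1993).

**Remark.** The argument behind the $L^1$ results quoted in the Introduction also bounds $\beta(G)$, provided that $W$ is integrable. If $u_1,\dots,u_m$ are balanced, then $E[S\,(u_j\cdot W)]\le0$ for some $j$. The event $\{S\,(u_j\cdot W)\le0\}$ must then carry at least half of $E|u_j\cdot W|$. For a centered gaussian carrier such an event has probability at least $2\Phi(-\sqrt{2\ln2})\approx0.239$. For a carrier with finite, nonsingular second moment matrix, the Cauchy–Schwarz inequality gives

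$$\beta(G)\ge\inf_{u\ne0}\frac{(E|u\cdot W|)^2}{4E[(u\cdot W)^2]}.$$

By the comparison of moments in Borell (1974), this is at least a positive absolute constant whenever $X$ has a log-concave density. That argument does not yield the constants of Theorem 2.

## 4 Finite samples

An empirical design is at best approximately elliptical. We measure the distance between two carrier distributions on double wedges:

$$\delta(G,G_0)=\sup_{u,v\ne0}\big|\,G\{w;\,(u\cdot w)(v\cdot w)\le0\}-G_0\{w;\,(u\cdot w)(v\cdot w)\le0\}\,\big|.$$

**Theorem 5.** *Let $G_0$ be a carrier distribution as in Theorem 2(a) or 2(b). Let $H$ have a carrier distribution $G$ with $\delta=\delta(G,G_0)\le1/8$. Then there is a fit of depth at least $1/4-\delta/2$ in case (a), and at least $1/3-3\delta/2$ in case (b).*

**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $x_1,\dots,x_n$ be drawn independently from a design as in Theorem 2, and let $0<\alpha<1$. With probability at least $1-\alpha$, every choice of $y_1,\dots,y_n$ gives a data set $Z_n$ with*

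$$\max_\theta rdepth(\theta,Z_n)\ \ge\ \gamma n-C\sqrt{n\,(p+\ln(1/\alpha))},$$

*where $\gamma=1/4$ in case (a) and $\gamma=1/3$ in case (b).*

The responses may thus be chosen by an adversary who has seen the design. The bound exceeds $\lceil n/(p+1)\rceil$ when $k\ge3$ and $n$ is at least a sufficiently large constant times $p+\ln(1/\alpha)$.

Double wedges are not affected by rescaling individual carriers. This carries the constant $1/3$ over to a model with intercept.

**Corollary 2.** *If $X$ has a nonsingular elliptical Cauchy distribution on $\mathbb R^k$, then for every response there is a fit with intercept of depth at least $1/3$.*

## 5 Breakdown value

A lower bound on the maximal depth protects the deepest fit against contamination, by an argument of Donoho and Gasko (1992) that Mizera (2002) applied to regression. Without a model for the response, the depth bound $1/(p+1)$ gives protection against any fraction below $1/(p+2)$. Theorem 2 removes the dependence on $p$.

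**Theorem 6.** *Let $H$ be as in Theorem 2. Let $\varepsilon<1/5$ in case (a) and $\varepsilon<1/4$ in case (b). Then the deepest fits of all distributions $(1-\varepsilon)H+\varepsilon Q$, with $Q$ arbitrary, lie in one bounded set.*

The contamination $Q$ need not have an elliptical design, so leverage points are allowed.

## 6 Appendix: Proofs

We first record how the depth behaves at infinity.

**Lemma 1.** *For every $H$,*

$$\limsup_{R\to\infty}\ \sup_{\|u\|=1}P\big(R\,|u\cdot W|\le|Y|\big)\le a(G)\qquad\text{and}\qquad\limsup_{\|\theta\|\to\infty}e(\theta,-\theta)\le a(G).$$

**Proof.** Take $R_n\to\infty$ and unit vectors $u_n$. Passing to a subsequence, assume that $u_n\to u$. If $u\cdot W\ne0$ then $R_n|u_n\cdot W|\to\infty$, so the first claim follows from Fatou's lemma. For the second, write $\theta=Ru$ with $\|u\|=1$. The event in $e(\theta,-\theta)$ is $\{R(u\cdot W)^2\le Y(u\cdot W)\}$, which is contained in $\{R|u\cdot W|\le|Y|\}$. ∎

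**Proof of Theorem 1:** (a) By Carathéodory's theorem, every balanced family contains a balanced subfamily with at most $p+1$ members. For this subfamily $\sum_j\mu_jS\,(u_j\cdot W)=0$, so at least one of the events $\{S\,(u_j\cdot W)\le0\}$ always occurs. One of them therefore has probability at least $1/(p+1)$.

(b) Put $\beta=\beta(G)$ and $D(\theta)=\{u;\ \|u\|=1,\ e(\theta,u)<\beta\}$. Let $S$ be the sign of $Y-\theta\cdot W$, with $S=1$ at a zero residual. Then $P(S\,(u\cdot W)\le0)\le e(\theta,u)$ for every $u$. By Definition 2, $D(\theta)$ contains no balanced family. Hence

$$0\notin\operatorname{conv}D(\theta)\qquad\text{for all }\theta. \tag{6.1}$$

By Lemma 1 there is an $R>0$ such that $-\theta/R\in D(\theta)$ whenever $\|\theta\|=R$.

Suppose that every fit has depth below $\beta$, so that no $D(\theta)$ is empty. For fixed $u$, the function $e(\cdot,u)$ is upper semicontinuous by Fatou's lemma. The sets $\{\theta;\ u\in D(\theta)\}$ are therefore open, and they cover the closed ball $B$ of radius $R$. A partition of unity subordinate to a finite subcover gives a continuous map $M:B\to\mathbb R^p$ with $M(\theta)\in\operatorname{conv}D(\theta)$. By (6.1), $M$ has no zero.

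By Brouwer's theorem the map $\theta\mapsto R\,M(\theta)/\|M(\theta)\|$ has a fixed point $\theta^*$. Then $\|\theta^*\|=R$, and $M(\theta^*)$ is a positive multiple of $\theta^*$. Both $M(\theta^*)$ and $-\theta^*/R$ belong to $\operatorname{conv}D(\theta^*)$, which contradicts (6.1). ∎

The proof of Theorem 4 uses two lemmas. We write $h(t)=\frac2\pi\arcsin t$.

**Lemma 2.** *Under the assumptions of Theorem 4, the variable $T=U\cdot U'$ satisfies $E[T^2]+2E[T^3]\le1$.*

**Proof.** Restricting to the span of the support of $U$ and rotating, we may assume that $E[UU^t]$ is diagonal with entries $s_1\ge\dots\ge s_p>0$. These entries sum to one. Put

$$m_{ijl}=E[U_iU_jU_l],\qquad N_l=\sum_{i,j}m_{ijl}^2 .$$

Then $E[T^2]=\sum_is_i^2$ and $E[T^3]=\sum_lN_l$.

The variables $1,U_1/\sqrt{s_1},\dots,U_p/\sqrt{s_p}$ are orthonormal. Apply Bessel's inequality to each product $U_iU_j$ and sum over $i$ and $j$. Since $\|U\|=1$, this gives

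$$1\ge E[T^2]+\sum_l\frac{N_l}{s_l}.$$

It remains to show that

$$\sum_l(1-2s_l)\frac{N_l}{s_l}\ge0. \tag{6.2}$$

This is clear if $s_1\le1/2$. Assume therefore that $r=1-s_1<1/2$. In the rest of the proof all summation indices run from $2$ to $p$, so that $\sum_ls_l=r$. We have $\sum_lN_l/s_l=R_1+2R_2+R_3$, where

$$R_1=\sum_l\frac{m_{11l}^2}{s_l},\qquad R_2=\sum_{j,l}\frac{m_{1jl}^2}{s_l},\qquad R_3=\sum_{i,j,l}\frac{m_{ijl}^2}{s_l}.$$

Since $s_l\le r$,

$$\sum_lm_{11l}^2\le rR_1,\qquad\sum_{j,l}m_{1jl}^2\le rR_2 .$$

From $E[\|U\|^2U]=0$ we obtain $m_{111}=-\sum_lm_{1ll}$ and $m_{11l}=-\sum_jm_{ljj}$. The Cauchy–Schwarz inequality then yields

$$m_{111}^2\le r\sum_l\frac{m_{1ll}^2}{s_l}\le rR_2,\qquad\sum_lm_{11l}^2\le r\sum_{l,j}\frac{m_{ljj}^2}{s_j}\le rR_3 .$$

Adding these four inequalities gives

$$N_1=m_{111}^2+2\sum_lm_{11l}^2+\sum_{j,l}m_{1jl}^2\ \le\ r\sum_l\frac{N_l}{s_l}\ \le\ s_1\sum_l\frac{N_l}{s_l}.$$

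Finally, $1-2s_l\ge1-2r=2s_1-1$ for $l\ge2$. The left side of (6.2) is thus at least $(2s_1-1)\big(\sum_lN_l/s_l-N_1/s_1\big)\ge0$. ∎

**Lemma 3.** *Let $c=\frac43\big(\frac89-\frac4{\pi\sqrt3}\big)=0.2050\ldots$. For $-1\le t\le1$,*

$$h(t)\le\frac19+\frac89\,t-c\,(1-t^2)\Big(t+\frac12\Big).$$

**Proof.** Let $F(t)$ be the right side minus the left side. Then $F(1)=F(-\frac12)=0$, and the choice of $c$ makes $F'(-\frac12)=0$. On $(-1,1)$,

$$F''(t)=c\,(6t+1)-\frac2\pi\,\frac{t}{(1-t^2)^{3/2}}.$$

Let $0\le s<1$. We use $(1-s^2)^{-3/2}\ge1+\frac32s^2$, together with $0.2<c<0.206$ and $2/\pi>0.636$, to obtain

$$F''(-s)\ge0.2-0.6\,s+0.95\,s^3 .$$

This is nonnegative, because $0.1+0.1+0.95s^3\ge3(0.0095)^{1/3}s\ge0.6\,s$ by the arithmetic–geometric mean inequality.

On $[0,1)$ the function $F''$ is concave, since the power series of $t(1-t^2)^{-3/2}$ has nonnegative coefficients. Moreover $F''(0)>0$, and $F''(t)\to-\infty$ as $t\to1$. Hence there is a $t_0\in(0,1)$ such that $F$ is convex on $[-1,t_0]$ and concave on $[t_0,1]$. On the first interval $F$ lies above its tangent at $-\frac12$, so $F\ge0$. On the second it is concave and nonnegative at both endpoints, so again $F\ge0$. ∎

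**Proof of Theorem 4:** We have $E[T]=\|E[U]\|^2=0$. Lemmas 3 and 2 give

$$E[h(T)]\le\frac19-\frac c2\big(1-E[T^2]-2E[T^3]\big)\le\frac19 .$$

The angle between $U$ and $U'$ equals $\frac\pi2(1-h(T))$, which gives the second formulation. For the equilateral triangle, $E[h(T)]=\frac13h(1)+\frac23h(-\frac12)=\frac19$. ∎

The next lemma is the key to the model with intercept.

**Lemma 4.** *Let $X$ be orthogonally invariant with no mass on affine hyperplanes, and let $W=(X,1)$. Every balanced family in $\mathbb R^{k+1}$ has two members with*

$$P\big((u_i\cdot W)(u_j\cdot W)\le0\big)\ge\tfrac12 .$$

**Proof.** For nonzero affine functions $f$ and $g$, put $K(f,g)=E[\operatorname{sgn}f(X)\operatorname{sgn}g(X)]$. Since $f(X)g(X)\neq0$ almost surely, $K(f,g)=1-2P(f(X)g(X)\le0)$.

Let $f(x)=v\cdot x+b$ and $g(x)=v'\cdot x+b'$. We first show that

$$b\ge0,\quad b'\ge0,\quad v\cdot v'\ge0\qquad\Longrightarrow\qquad K(f,g)\ge0. \tag{6.3}$$

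Put $\xi=v\cdot X$ and $\xi'=v'\cdot X$. Almost surely

$$\operatorname{sgn}f(X)=I(|\xi|<b)+\operatorname{sgn}(\xi)\,I(|\xi|>b),$$

and likewise for $g$. The first term is even in $X$ and the second is odd. Since $X$ and $-X$ have the same distribution,

$$K(f,g)=P(|\xi|<b,\ |\xi'|<b')+2\big[P(\xi>b,\ \xi'>b')-P(\xi>b,\ \xi'<-b')\big].$$

If $v'=0$, the bracket vanishes. Otherwise reflect $X$ in the hyperplane orthogonal to $v'$. This preserves its distribution, replaces $\xi'$ by $-\xi'$, and replaces $\xi$ by $\xi-2\xi'(v\cdot v')/\|v'\|^2$. The latter is at least $\xi$ when $\xi'<0$. So the reflection maps the second event in the bracket into the first, and (6.3) follows.

Now let $u_j=(v_j,b_j)$ be balanced with coefficients $\mu_j>0$, and put $f_j(x)=v_j\cdot x+b_j$. The family has at least two members and $\sum_j\mu_jb_j=0$. We can therefore split the indices into two nonempty sets $J_+$ and $J_-$, with $b_j\ge0$ on $J_+$ and $b_j\le0$ on $J_-$. From $\sum_j\mu_jv_j=0$ we get

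$$\sum_{i\in J_+}\sum_{j\in J_-}\mu_i\mu_j\,v_i\cdot v_j=-\Big\|\sum_{i\in J_+}\mu_iv_i\Big\|^2\le0 .$$

Hence $v_i\cdot v_j\le0$ for some $i\in J_+$ and $j\in J_-$. Applying (6.3) to $f_i$ and $-f_j$ gives $K(f_i,f_j)\le0$, as required. ∎

**Proof of Theorems 2 and 5:** Theorem 2 is the case $G=G_0$ of Theorem 5, so we prove the latter. An invertible linear transformation of the carriers does not change $a$, $\beta$, $\delta$ or the set of attainable depths. We may thus assume that the design underlying $G_0$ is orthogonally invariant.

Taking $v=u$ in the definition of $\delta$ shows that $a(G)\le\delta$. For $\delta\le1/8$, both $1/4-\delta/2$ and $1/3-3\delta/2$ exceed $\delta$. By Theorem 1(b), it suffices to show that these numbers are lower bounds for $\beta(G)$ in the respective cases.

Let $W\sim G$, let $S$ be a random sign, and let $u_1,\dots,u_m$ be balanced. After rescaling, the $u_j$ are unit vectors and $\sum_j\mu_ju_j=0$ with $\mu_j>0$ and $\sum_j\mu_j=1$. Put $e_j=P(S\,(u_j\cdot W)\le0)$.

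(a) Choose $i$ and $j$ by applying Lemma 4 to $G_0$. If $(u_i\cdot W)(u_j\cdot W)\le0$, then $S\,(u_i\cdot W)\le0$ or $S\,(u_j\cdot W)\le0$. Therefore $e_i+e_j\ge1/2-\delta$, and $\max_je_j\ge1/4-\delta/2$.

(b) Put $\sigma_j=\operatorname{sgn}(u_j\cdot W)$, with $\operatorname{sgn}0=0$. Then

$$E[\sigma_i\sigma_j]=P\big((u_i\cdot W)(-u_j\cdot W)\le0\big)-P\big((u_i\cdot W)(u_j\cdot W)\le0\big).$$

Under $G_0$ the last probability is $\arccos(u_i\cdot u_j)/\pi$ by orthogonal invariance, so the difference equals $h(u_i\cdot u_j)$. Under $G$ we therefore have $E[\sigma_i\sigma_j]\le h(u_i\cdot u_j)+2\delta$. Theorem 4, applied to the distribution with mass $\mu_j$ at $u_j$, gives

$$E\Big[\Big(\sum_j\mu_j\sigma_j\Big)^2\Big]\le\frac19+2\delta\le\Big(\frac13+3\delta\Big)^2 .$$

On the other hand $E[S\sigma_j]\ge1-2e_j$. By the Cauchy–Schwarz inequality,

$$1-2\max_je_j\le E\Big[S\sum_j\mu_j\sigma_j\Big]\le\frac13+3\delta .$$

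Hence $\max_je_j\ge1/3-3\delta/2$. ∎

**Proof of Theorem 3:** In (a) and (b) the lower bounds come from Theorem 2, so only the upper bounds need proof.

(a) The residual of any fit is a trigonometric polynomial of degree two in $\varphi$, so it has at most four zeros. If it changes sign at most twice, its signs agree almost everywhere with those of an affine function of $X$, and the depth is zero. Otherwise it has constant sign on each of four arcs. Reversing the sign on the shortest arc leaves two sign changes and affects a mass of at most $1/4$.

(b) The residual divided by $\rho$ is a trigonometric polynomial of degree three which is negated by $\varphi\mapsto\varphi+\pi$. It therefore changes sign two or six times, at pairs of antipodal points. With two sign changes its signs are those of a linear function of $X$. With six, reverse the sign on the shortest pair of antipodal arcs. This leaves two antipodal sign changes and affects a mass of at most $1/3$.

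(c) We may assume that $X$ is orthogonally invariant. Write $(X_1,X_2)=\rho(\cos\varphi,\sin\varphi)$. Given $\rho,X_3,\dots,X_k$, the angle $\varphi$ is uniform. Put $S=-\operatorname{sgn}\cos3\varphi$, let $V$ be uniform on $[0,1]$ and independent of $X$, and define

$$Y=S\,L^{V}$$

for a large constant $L>1$.

*Step 1: the signs of the residuals.* Write a fit as $\theta=-\|\theta\|w$ with $\|w\|=1$. Let $\tau$ be the point of $[0,1]$ nearest to $\log_L\|\theta\|$, with $\tau=0$ if $\theta=0$. Put $\sigma_w=\operatorname{sgn}(w\cdot W)$. Define $S^*=\sigma_w$ if $V<\tau$, and $S^*=S$ otherwise.

Fix $\eta>0$. The residual $SL^V+\|\theta\|(w\cdot W)$ has sign $S^*$ whenever $|V-\tau|>\eta$ and $L^{-\eta}\le|w\cdot W|\le L^\eta$. By Lemma 1 with a constant response, the last condition holds with probability tending to one as $L\to\infty$, uniformly in $w$. Taking first $\eta$ small and then $L$ large, we obtain

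$$e(\theta,u)\le\tfrac12\big(1-E[S^*\operatorname{sgn}(u\cdot W)]\big)+\varepsilon\qquad\text{for all }\theta\text{ and all }u\ne0 .$$

It thus suffices to find $u$ with $E[S^*\operatorname{sgn}(u\cdot W)]\ge1/4$.

*Step 2: two candidates for $u$.* Let $\psi$ be the polar angle of $(w_1,w_2)$, chosen arbitrarily if this vector is zero. Choose $\varphi_0\in\{0,2\pi/3,4\pi/3\}$ at angular distance $\chi\le\pi/3$ from $\psi$. Put $\sigma=\operatorname{sgn}\cos(\varphi-\varphi_0)$, which is the sign of a linear function of $X$. Direct integration gives $E[S\sigma]=1/3$.

Let $A_1=E[\sigma\sigma_w]$ and $A_2=E[S\sigma_w]$. We claim that $A_1\ge|A_2|$. Given $\rho,X_3,\dots,X_k$, the set $\{\varphi;\ w\cdot W>0\}$ is an arc $\Gamma$ centered at $\psi$, of some half-length $\lambda\in[0,\pi]$. Both $\sigma$ and $S$ have mean zero on the circle. The conditional expectations of $\sigma\sigma_w$ and $S\sigma_w$ are therefore $\frac1\pi\int_\Gamma\sigma$ and $\frac1\pi\int_\Gamma S$. Now

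$$\int_\Gamma\sigma\,d\varphi=2\min\Big\{\lambda,\ \pi-\lambda,\ \frac\pi2-\chi\Big\}\ \ge\ \min\Big\{2\lambda,\ 2\pi-2\lambda,\ \frac\pi3\Big\}\ \ge\ \Big|\int_\Gamma S\,d\varphi\Big| ,$$

where the last step uses that $S$ alternates on six arcs of length $\pi/3$. This proves the claim.

*Step 3: comparison.* Since $V$ is independent of $X$,

$$E[S^*\sigma]=\tau A_1+\frac{1-\tau}3,\qquad E[S^*\sigma_w]=\tau+(1-\tau)A_2 .$$

If $\tau\le1/4$, the first quantity is at least $1/4$. If $\tau>1/4$, then

$$3E[S^*\sigma]+E[S^*\sigma_w]=1+3\tau A_1+(1-\tau)A_2\ge1,$$

so at least one of the two quantities is at least $1/4$. ∎

**Proof of Corollary 1:** A double wedge is a union of two intersections of two halfspaces. The double wedges in $\mathbb R^p$ therefore form a class of Vapnik–Chervonenkis dimension $O(p)$. Let $G_n$ be the empirical distribution of the carriers. The uniform law for such classes gives $E[\delta(G_n,G_0)]\le C_1\sqrt{p/n}$ (see van der Vaart and Wellner 1996, Sections 2.6 and 2.14). By the bounded differences inequality,

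$$\delta(G_n,G_0)\le C_2\sqrt{(p+\ln(1/\alpha))/n}$$

with probability at least $1-\alpha$, where $C_1$ and $C_2$ are absolute constants. This event does not involve the responses.

Take $C=3C_2$. If $\delta(G_n,G_0)\le1/8$, apply Theorem 5 to $H_n$. Otherwise the asserted lower bound is negative. ∎

**Proof of Corollary 2:** After an affine transformation, $X=N/N_0$, where $(N,N_0)$ is standard gaussian in $\mathbb R^{k+1}$. The carrier $(X,1)$ is a nonzero multiple of $(N,N_0)$, so these two vectors belong to the same double wedges. Theorem 5 now applies in case (b), with $G_0$ the distribution of $(N,N_0)$ and $\delta=0$. ∎

**Proof of Theorem 6:** Let $\gamma$ be $1/4$ in case (a) and $1/3$ in case (b), and put $H_\varepsilon=(1-\varepsilon)H+\varepsilon Q$. For every $\theta$,

$$(1-\varepsilon)\,rdepth(\theta,H)\le rdepth(\theta,H_\varepsilon)\le(1-\varepsilon)\,rdepth(\theta,H)+\varepsilon .$$

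By Theorem 2 and the first inequality, a deepest fit $\theta$ of $H_\varepsilon$ has depth at least $(1-\varepsilon)\gamma$ relative to $H_\varepsilon$. The second inequality then gives

$$rdepth(\theta,H)\ge\gamma-\frac{\varepsilon}{1-\varepsilon}.$$

The right side does not depend on $Q$, and it is positive because $\varepsilon<\gamma/(1+\gamma)$. Since $a(G)=0$, Lemma 1 shows that $rdepth(\theta,H)\to0$ as $\|\theta\|\to\infty$. All these fits therefore lie in one bounded set. ∎
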